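# On the Computational Power of Stochastic Hopfield Nets on the Square Lattice: A Transition at the Onsager Temperature

Claude

*Autonomous unpublished manuscript*

We study symmetric Hopfield nets with random sequential (Glauber) updates at a fixed temperature, restricted to the square lattice with nearest-neighbor weights $-1,0,1$ and zero biases. For every temperature below the critical temperature of the two-dimensional Ising model, we construct such nets that simulate $t$ steps of any asymmetric binary network with an $M$-bit representation. They have $\mathrm{poly}(M,\log t)$ neurons and give the correct result with high probability after $t^{2+o(1)}\mathrm{poly}(M)$ updates, although every update is noisy and no clock drives them. The net depends on the temperature and starts from an efficiently samplable random state. The exponent 2 is optimal for step-by-step simulations by nets of this size and weight. Above the critical temperature, every such net forgets its initial state in polynomial time. Hence polynomial-size families of these nets, given exponential time and polynomial-size input and output circuits, recognize exactly PSPACE/poly below the critical temperature and exactly P/poly above it.

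## 1 Introduction

The symmetric networks of Hopfield (1982) owe their convergence to an energy function that decreases with every change of state. The same function limits what they can compute. A net with integer weights of total magnitude $W$ stops after $O(W)$ changes. Polynomial-size nets with small weights therefore compute only P/poly, whereas asymmetric networks of polynomial size compute PSPACE/poly (Orponen, 1996). Šíma, Orponen, and Antti-Poika (2000) gave two efficient ways for a symmetric net to imitate an asymmetric one. The first uses an internal counter with exponentially large weights, and the second, for analog nets, uses an external oscillator. In both, a source of energy pays for every simulated step.

Random updates, as in Boltzmann machines (Ackley, Hinton, & Sejnowski, 1985) and kinetic Ising models, appear to make matters worse. If weights, degrees, and temperature are all constant, then every update goes the wrong way with constant probability. A long computation must now be protected as well as propelled.

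In this article, we show that a heat bath at constant temperature is enough for both tasks. This holds even in the two-dimensional spin glass with couplings $-1,0,1$ and no external field, whose ground states and partition function can be computed in polynomial time (Barahona, 1982).

After the definitions in section 2, we prove in section 3 that these nets simulate arbitrary asymmetric networks for exponentially many steps, with polynomial size and nearly quadratic slowdown. The result holds at each temperature below Onsager's (1944) critical value, for a net built for that temperature and a suitable random initial state. In section 4 we show that a step-by-step simulation with small weights cannot have less than quadratic slowdown. In section 5 we show that the temperature range cannot be extended past the critical point, and we determine the computational power on both sides of it.

Several lines of earlier work come close to this result. Bennett (1982) observed that a logically reversible machine can diffuse along its computation path and finish $t$ steps in time of order $t^2$. In that model and its successors (Doty et al., 2023), illegal transitions are excluded by assumption, or suppressed by interactions that are strong compared with the temperature. Cellular automata can compute reliably under constant noise (Gács, 1986; Gács & Reif, 1988), but these constructions use driven dynamics without detailed balance. Crosson, Bacon, and Brown (2010) encode a fault-tolerant circuit in a Gibbs distribution, with a number of spins at least proportional to the length of the computation. Thermal stability in two dimensions has also been studied for memories (Balasubramanian, Davydova, Lin, & Thorngren, 2026).

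On the combinatorial side, Hirahara and Ohsaka (2024) and Karthik and Manurangsi (2023) encode PSPACE computations as paths of satisfying assignments that cannot be bypassed without violating many constraints. Their constraint systems are not planar, and their theorems do not control the entropy along the path, which governs the speed of a thermal process. To our knowledge, theorem 1 is the first simulation of exponentially long computations with polynomial size and polynomial slowdown under bounded local interactions, constant temperature, and detailed balance.

## 2 Basic Notions

An *asymmetric network* consists of $n$ binary threshold neurons with arbitrary integer weights. Its fully parallel update is a map $F:\{0,1\}^n\to\{0,1\}^n$. If the network has an $M$-bit representation, then $F$ has a boolean circuit of size polynomial in $M$.

A *stochastic symmetric net* has $N$ neurons with states $x_v\in\{-1,1\}$, weights $w_{uv}=w_{vu}$ for $u\ne v$, biases $w_v$, and energy

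$$E(x)=-\sum_{\{u,v\}}w_{uv}x_ux_v-\sum_v w_vx_v. \tag{2.1}$$

Its *weight* $W$ is the sum of the absolute values of these coefficients. In one *update* at inverse temperature $\beta>0$, a uniformly chosen neuron $v$ takes state 1 with probability $1/(1+e^{-2\beta\xi_v})$ and state $-1$ otherwise, where $\xi_v=w_v+\sum_u w_{uv}x_u$. The transition matrix $P$ is reversible for the Gibbs distribution $\pi(x)\propto e^{-\beta E(x)}$.

In a *lattice net*, the neurons form a finite subset of $\mathbb Z^2$, the weights between nearest neighbors belong to $\{-1,0,1\}$, and all other weights and all biases are zero. We write $\beta_c=\frac12\ln(1+\sqrt2)$. Implicit constants and polynomials may depend on $\beta$.

Two states or truth assignments are *adjacent* if they differ in one coordinate. For a set $\Omega$ of states, let $\pi_\Omega=\pi(\cdot\mid\Omega)$, let $P_\Omega$ be the chain that rejects all moves out of $\Omega$, and put

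$$\mathcal E_\Omega(f)=\sum_{\{x,x'\}\subseteq\Omega}\pi(x)P(x,x')\,(f(x)-f(x'))^2 .$$

The matrix $P$ is an average of orthogonal projections in $L^2(\pi)$, and $P_\Omega$ is a principal submatrix of $P$ plus a nonnegative diagonal. Hence the eigenvalues $\lambda$ of $P_\Omega$ lie in $[0,1]$. Since $\lambda^{2T}(1-\lambda)\le 1/T$,

$$\mathcal E_\Omega(P_\Omega^Tf)\le \pi(\Omega)/T\qquad\text{for all } f:\Omega\to[0,1]. \tag{2.2}$$

We need the standard cutwidth bound (Berger, Kenyon, Mossel, & Peres, 2005) in a version with signed weights and boundary conditions.

**Lemma 1.** *Let $I$ be a set of neurons of a lattice net, ordered so that at most $k$ edges join any initial segment to the rest of $I$. Let $\Omega$ consist of all extensions of one configuration outside $I$. Then*

$$\pi(\Omega)\operatorname{Var}_{\pi_\Omega}f\le 2N^2e^{4\beta(k+2)}\,\mathcal E_\Omega(f).$$

**Proof.** Join $x$ to $x'$ by changing the differing neurons in order. If this path uses a transition $(z,z')$ at neuron $v$, then $z$ agrees with $x'$ before $v$ and with $x$ from $v$ on. Let $\tilde z$ be the opposite mixture. The triple $(z,z',\tilde z)$ determines $(x,x')$, and $\pi(x)\pi(x')\le e^{4\beta k}\pi(z)\pi(\tilde z)$.

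The left side of the claim equals $\sum_{x,x'}\pi(x)\pi(x')(f(x)-f(x'))^2/(2\pi(\Omega))$. Bound each square by $N$ times the sum of the squared increments along its path, sum over $\tilde z$, and use $P(z,z')\ge e^{-8\beta}/(2N)$. ∎

We also use the *random-cluster measure* $\phi$ of a finite graph. It gives a set of open edges a probability proportional to $(e^{2\beta}-1)^{\#\text{open edges}}\,2^{\#\text{clusters}}$. The following facts can be found in Grimmett (2006).

- Giving the clusters independent uniform signs produces the Gibbs distribution with all weights 1 and no biases.
- Increasing events are positively correlated (the FKG inequality), and each edge is open with probability at least $\tanh\beta$.
- Given the edges outside a subgraph, the edges inside follow the random-cluster measure in which the vertices connected from outside are identified (*wired*). Wiring increases the measure stochastically. The measure without wiring is called *free*.
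- On a plane graph, the duals of the closed edges follow the random-cluster measure of the dual graph at $\beta^*$, where $\sinh2\beta\sinh2\beta^*=1$. In particular, $\beta>\beta_c$ implies $\beta^*<\beta_c$.

Finally, for each $\beta<\beta_c$ there is a $c>0$ such that, in the ball of radius $k$ in $\mathbb Z^2$ with its boundary wired,

$$\phi(\text{the center is connected to the boundary})\le e^{-ck} \tag{2.3}$$

(Duminil-Copin, Raoufi, & Tassion, 2019, theorems 1.2 and 1.3).

## 3 A Thermal Simulation of Asymmetric Networks

In the following theorem, the parameter $L$ determines how long the net remains reliable.

**Theorem 1.** *Fix $\beta>\beta_c$. Let $F$ be the update map of an asymmetric network with $n$ neurons and an $M$-bit representation. Let $t\ge1$ and $L\ge\max(2,\log_2t)$ be integers, and let $0<\delta<1$. There are a number $p=\mathrm{poly}(M,L,1/\delta)$, a lattice net with at most $p$ neurons and $n$ designated sets of output neurons, and an initial distribution for each $y\in\{0,1\}^n$, with the following property. For every $T$ such that*

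$$p\,t^{2+2/\log_2L}\le T\le 2^L, \tag{3.1}$$

*the majority values of the output sets after $T$ updates spell $F^t(y)$ with probability at least $1-\delta$.*

*Given $y$, a randomized circuit of size $\mathrm{poly}(p,k)$ samples the initial distribution within total variation distance $2^{-k}$. If $F$ is instead given by a circuit of $M$ Toffoli gates on $n\le M$ bits, the exponent in equation 3.1 can be replaced by 2.*

Taking $L$ to be a large constant multiple of $\log(Mt)$ makes the interval nonempty for fixed $\delta$. This gives size $\mathrm{poly}(M,\log t)$ and time $t^{2+o(1)}\mathrm{poly}(M)$.

The proof builds a long, narrow valley in the energy landscape, with high walls and a level floor. Sections 3.1 to 3.3 construct the valley for an auxiliary net of some size $Q$, which would work at inverse temperature of order $\log Q$. Sections 3.4 and 3.5 reproduce its behavior at the fixed $\beta$. The main difficulty arises there. A constant fraction of the neurons is always excited, and the entropy of these excitations must be nearly the same all along the valley, or the computation could be trapped for an exponential time.

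### 3.1 The Computation as a Path

The *solution graph* of a formula in conjunctive normal form (CNF) joins adjacent satisfying assignments. Such graphs are known to encode space-bounded computations (Gopalan, Kolaitis, Maneva, & Papadimitriou, 2009). We need an encoding without branches and with controlled length.

**Lemma 2.** *There is a CNF formula $\Phi$ of size $\mathrm{poly}(M,L,1/\delta)$, with no complementary literals in any clause, such that each $y$ determines in polynomial time a solution $z_0$ whose component is a path $\Pi$ starting at $z_0$. Its number of vertices satisfies*

$$|\Pi|\le \mathrm{poly}(M,L,1/\delta)\,t^{1+1/\log_2L},$$

*with exponent 1 in the Toffoli case. Beyond an initial part containing at most a fraction $\delta/2$ of the edges of $\Pi$, a fixed list of $n$ variables spells $F^t(y)$.*

**Proof.** We first make the computation reversible by Bennett's (1989) method. Put $y_i=F^{\min(i,t)}(y)$. An *instruction* reads $y_i$ from one register and adds $y_{i+1}$, bitwise modulo 2, to another. This is the procedure of level 0.

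The procedure of level $j$ reads $y_i$ and adds $y_{i+L^j}$ to a target register. It calls level $j-1$ a total of $L$ times, passing through $L-1$ zero registers reserved for level $j$ and ending in the target. It then repeats the first $L-1$ calls in reverse order, which clears those registers. Level $j=\lceil\log_Lt\rceil$ thus produces $F^t(y)$ with

$$t'=(2L-1)^j\le 2L\,t^{1+1/\log_2L}$$

instructions. The registers and the index $i$ of the $k$th instruction are computable in polynomial time from the digits of $k$ in base $2L-1$.

Let $b$ be least with $2^b\ge8t'/\delta$. Build a circuit $G$ that executes the instruction indicated by a $b$-bit counter, if there is one, and then increments the counter modulo $2^b$. For each ordered pair of registers, $G$ computes on work bits the word to be added (zero unless this pair is selected), adds it, and clears the work bits. This takes polynomially many gates, each of which adds to a target bit a function $\chi$ of at most two other bits.

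Start with counter zero, input $y$, and all other bits zero. During rounds $t'+1,\ldots,2^b$ of $G$, the output register holds $F^t(y)$. In the Toffoli case take $t'=t$, and let $G$ apply $F$ in place while the counter is below $t$. Append gates with $\chi=0$ so that the number $|G|$ of gates is even and the last gate is idle.

The formula $\Phi$ has a triple of variables for each bit of $G$, and a string of $3|G|/2$ phase variables. Clauses of length three forbid the subsequences 010 and 101 in this string. The allowed strings form an induced cycle of length $3|G|$, and we assign three consecutive phases to each gate. In phase $i\in\{1,2,3\}$ of a gate we require the following:

- Every triple other than the target is constant.
- The target triple arises from a constant triple by adding $\chi$ to its first $i-1$ entries or to its first $i$ entries.

These conditions need polynomially many clauses. If $\chi=0$, no triple can change, and the phase can move in both directions. If $\chi=1$, the allowed target triples form two disjoint edges:

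| Phase | Allowed triples and their adjacencies |
|---|---|
| 1 | 000–100 and 111–011 |
| 2 | 100–110 and 011–001 |
| 3 | 110–111 and 001–000 |

The phase can move backward exactly at the left ends of these edges and forward exactly at the right ends. This remains true when consecutive gates have the same target, since phases 3 and 1 share only constant triples. So every solution has exactly two neighbors, and moving forward executes $G$ repeatedly.

Finally, add a clause that forbids the last phase when the counter is zero. Let $z_0$ encode the initial data in the first phase. The new clause deletes the predecessor of $z_0$, and the next deleted solution occurs at the end of round $2^b$. Thus $\Pi$ is a path. A round has between $3|G|$ and $6|G|$ vertices, so the first $t'$ rounds account for a fraction at most $3t'/2^b\le\delta/2$ of the edges. ∎

### 3.2 A Barrier Around the Path

Let $B$ be an integer, the height of the barrier. We define a formula $\Psi$ with a variable $u(\ell,j)$ for each of the two literals $\ell$ of each variable of $\Phi$ and each *layer* $j=1,\ldots,4B$. A variable of $\Phi$ will change by passing through an unassigned state, a device also used by Hearn and Demaine (2005) and by Hirahara and Ohsaka (2024). The clauses of $\Psi$ are:

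1. $\bigvee_{\ell\in\mathcal C}u(\ell,j)$, for each clause $\mathcal C$ of $\Phi$ and each $j$.
2. $\neg u(\ell,j)\vee\neg u(\neg\ell,j')$, for each $\ell$ and all $j,j'$.
3. $u(\ell,j)\vee\neg u(\ell,j+1)$, for each $\ell$ and each $j<4B$.
4. $u(\ell,j)\vee u(\neg\ell,j)\vee u(\ell',j)\vee u(\neg\ell',j)$, for each $j$ and literals $\ell,\ell'$ of different variables.

Let $R$ be the number of variables of $\Psi$. In the assignment $u_0$, every layer asserts exactly the literals true in $z_0$. A *defect set* of an assignment is a set of variables that meets every violated clause. Let $U$ consist of the assignments reachable from $u_0$ by single changes through assignments that have a defect set of size less than $2B$.

**Lemma 3.** *The solutions of $\Psi$ in $U$ form a path obtained by subdividing each edge of $\Pi$ into $8B$ edges. For $1\le k<2B$, at most $|\Pi|R^{O(k)}$ members of $U$ have a defect set of size at most $k$.*

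**Proof.** Given a defect set $D$, call a layer *sound* if it avoids $D$. By clauses 2 and 4, a sound layer is a consistent partial assignment that leaves at most one variable unassigned. By clauses 1, its completions satisfy $\Phi$. It is therefore a vertex or an edge of the solution graph of $\Phi$. By clauses 2, all sound layers have a common completion. Hence, if one of them lies in $\Pi$, they all do.

We claim that they lie in $\Pi$ for every $u\in U$ and every defect set of size less than $2B$. This is clear for $u_0$. If $u,u'$ are adjacent and have such defect sets $D,D'$, then $|D|+|D'|+1<4B$. Some layer is therefore unchanged and sound for both, and the claim follows by induction.

Along a run of consecutive sound layers, clauses 3 force the sets of asserted literals to decrease. The run thus consists of some copies of a vertex $z$ followed by some copies of one edge at $z$. For a solution, all $4B$ layers form one run. Conversely, each such run satisfies $\Psi$, since a clause without complementary literals that holds at both ends of an edge contains a literal true at both ends. This proves the first statement.

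For the second, choose $D$ in at most $(R+1)^k$ ways, and a common completion $z$ in at most $|\Pi|$ ways. There are at most $k+1$ runs of sound layers, with at most $8B+1$ possibilities each. Fix one sound layer. It assigns all variables of $\Phi$ except possibly one.

In an unsound layer, consider those assigned variables whose two copies avoid $D$. Their literals that are false in $z$ are off, by clauses 2. Their true literals are on with at most one exception, by clauses 4. There are at most $k$ unsound layers, and together they contain at most $4k$ further variables. They can therefore be filled in at most $(R+1)^k2^{4k}$ ways. ∎

### 3.3 A Planar Net Without Biases

A *template* is an integer-valued function $H(s)=\text{const}-\sum J_{ij}s_is_j$ of bipolar states on $Q$ sites of $\mathbb Z^2$, with integer nearest-neighbor couplings. Put $\Lambda=8B(|\Pi|-1)+1$.

**Lemma 4.** *There are absolute integer constants $C,J\ge1$ such that for $B>C$ the following holds. There is a template with $|J_{ij}|\le J$ and $\max(R,B^2)\le Q\le\mathrm{poly}(|\Psi|)$, in which each solution $u$ of $\Psi$ has an efficiently computable state $g(u)$ that displays $u$ on fixed sites. Let the valley $\mathcal V$ consist of the states reachable from $g_0=g(u_0)$ by single changes through states with $H<B$. Then:*

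*(a) $H\ge0$ on $\mathcal V$, and its zeros there are the $\Lambda$ states $g(u)$ with $u\in U$ a solution.*

*(b) For $k\ge1$, at most $\Lambda Q^{Ck}$ states of $\mathcal V$ have $H\le k$.*

*(c) Every zero in $\mathcal V$ is joined to $g_0$ by a path on which $H\le C$.*

**Proof.** Draw a circuit as an array with one row for each variable of $\Psi$ and one column for each clause. A row carries the value of its variable from a source on the left. A column starts with the constant 0, accumulates the disjunction of its literals downward, and ends in a test for 1. A crossing can be replaced by a planar circuit of constant size (McColl, 1981). Each cell thus becomes a constant-size planar circuit of NAND gates and two-way splitters, and the whole circuit is acyclic.

Give each wire a binary variable and each node a quadratic penalty. A NAND gate with inputs $a,a'$ and output $o$ receives $aa'+(1-o)(3-2a-2a')$. Splitters, constants, and tests receive the obvious sums of squared differences. Each penalty is zero when its node is correct and at least 1 otherwise. Let $H_0$ be four times their sum. In bipolar variables, $H_0$ has bounded integer coefficients. Its interaction graph is contained in the line graph of a plane graph of degree at most three, so it is planar with degree at most four.

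To remove the biases, give each wire a private $(B+1)\times(B+1)$ grid, its *anchor*. Replace the bias by an edge of the same weight to a corner of the anchor. Split each wire vertex into two adjacent vertices, so that the graph stays planar and all degrees are at most four. A subdivision of such a graph embeds in a lattice square of polynomial size (Valiant, 1981).

On each subdivided edge that came from $H_0$, keep the original weight on one segment. Call all other edges *strong*, and charge a large even constant for each strong edge that is *broken*, meaning that its ends differ (compare Choi, 2008). This defines $H$. Each wire has become a tree of strong edges with a bounded number of leaves. In $g(u)$, all anchors are positive, and each tree carries the correct value of its wire.

Read the wire values $\bar s$ at one fixed site of each tree. If every anchor contains a positive site, then

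$$H(s)\ge H_0(\bar s)+\#\{\text{broken edges}\}. \tag{3.2}$$

Indeed, a term inherited from $H_0$ can differ from its value at $\bar s$ only if it touches a tree or anchor with a broken edge. Each tree or anchor touches a bounded number of such terms, so a sufficiently large charge covers the difference.

We claim that throughout $\mathcal V$ each anchor has two entirely positive rows. After one change, at least one such row survives, so equation 3.2 applies. If the new state has $H<B$, fewer than $B$ edges are broken. At least one column and two rows of the anchor are then unbroken. The column is positive because it meets the surviving row, and hence every unbroken row is positive. This proves the claim, and so equation 3.2 holds on $\mathcal V$.

Let $s\in\mathcal V$ have $H(s)\le k<B$, and let $u$ be the assignment on its source wires. At most $k$ nodes are incorrect. For each of them, mark the variable of its row, if any, and one variable of the clause of its column. A clause with no marked variable is evaluated and tested correctly, so $u$ satisfies it. Thus $u$ has a defect set of size at most $2k$. Following a path from $g_0$ shows that $u\in U$.

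The state $s$ is determined by $u$, by the at most $2k$ wires that differ from what their originating nodes prescribe, and by the at most $k$ broken edges. Lemma 3 now gives (b) for $k<B$, and hence for all $k$. It also shows that every zero in $\mathcal V$ has the form stated in (a).

It remains to join $g(u)$ to $g(u')$ for adjacent solutions $u,u'$. Change the source wire first. Then give the internal and outgoing wires of each cell their new values, going through the columns from left to right and through each column downward. Change each tree in depth-first order. At any moment, at most one horizontal and one vertical wire between treated and untreated cells have different old and new values. So only boundedly many nodes are incorrect, and only boundedly many edges are broken. This proves (c) and completes (a). ∎

### 3.4 Ferromagnetic Blocks

Each template site will be represented by the two phases of a long, thin ferromagnet. The use of phases as spins is familiar from hardness proofs for approximate counting (Sly, 2010). Here the magnet must also be able to reverse in polynomial time, so its height is only logarithmic.

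A *block* is a lattice rectangle with $2Jm$ columns, $h=\lceil C_1\ln m\rceil$ rows, and all weights 1. Let $\mu$ be its Gibbs distribution. Let $S(\sigma)$ be the majority value of the top row of a block state $\sigma$, with the last neuron omitted to avoid ties.

**Lemma 5.** *For $\beta>\beta_c$ there are constants $C_1$ and $a_0>0$ such that, for every large $m$, some $a\in[a_0,1]$ has the following property. Let $\sigma,\sigma'$ be independent samples from $\mu$. If $v_1,\ldots,v_k$ are consecutive sites of the top row and $v'_1,\ldots,v'_k$ are consecutive sites of the bottom row, then*

$$\mathbb E\Bigl|\sum_{i=1}^k\sigma_{v_i}\sigma'_{v'_i}-ka^2S(\sigma)S(\sigma')\Bigr|=O(m^{2/3}).$$

**Proof.** We work with the random-cluster measure and apply equation 2.3 to its dual.

*Vertical crossings.* In a free rectangle of height $h$, take a column at distance at least $h$ from both vertical sides. If its two ends are not connected, a dual cycle through the outer face separates them. Then, for some $j$, the $j$th edge of the column is closed and the face on its right is dually connected to the outer face.

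The complement of this event is increasing. Its probability is at least $\tanh\beta$, and also at least $1-e^{-c(\min(j,h-j)-1)}$. By the FKG inequality, the ends of the column are connected with probability at least

$$a_0=\Bigl(\tanh\beta\prod_{i\ge1}(1-e^{-ci})\Bigr)^2>0.$$

Put $d=\lceil m^{1/3}\rceil$. Any $d$ consecutive columns contain $\lfloor d/(2h+1)\rfloor$ disjoint rectangles to which this bound applies, conditionally on all other edges. For large $m$, they therefore contain an open top-to-bottom crossing with probability at least $1-1/m$, under any wiring.

*Local events.* Call a site $v$ of the top or bottom row *regular* if its distance from both ends of the block exceeds $2d$. Its *window* consists of its own column and $d$ columns on either side. Let $A_v$ be the event that $v$ is connected to the opposite row within its window. Let $a$ be the probability of $A_v$ under the free measure of the window. By symmetry, $a$ does not depend on $v$, and $a\ge a_0$.

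Condition on all edges outside the window, and let $a'$ be the resulting probability of $A_v$. We claim that

$$a\le a'\le a+2/m. \tag{3.3}$$

The first inequality is monotonicity. For the second, note that the outside edges never connect the left side of the window to its right side. Fix top-to-bottom paths $\gamma,\gamma'$ in the left and right groups of $d$ columns. When both are open, $A_v$ holds exactly if the edges between them connect $v$ to $\gamma$, to $\gamma'$, or to the opposite row. The law of these edges does not depend on anything beyond $\gamma$ and $\gamma'$. Call the resulting probability $q(\gamma,\gamma')$.

The FKG inequality gives $a'\le q(\gamma,\gamma')$. Under the free measure, condition on the leftmost open crossing on the left and the rightmost one on the right. Both exist with probability at least $1-2/m$, and this conditioning involves no edge between them. Hence $a\ge(1-2/m)a'$, which proves equation 3.3.

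*The large cluster.* Suppose that the block without its first and last $h$ columns has no open left-to-right crossing. Then a face at middle height in that part is dually connected to the outer face. This has probability at most $2Jm\,e^{-c(\lfloor h/2\rfloor-1)}$, which is at most $1/m$ for a suitable $C_1$. Let $\hat S$ be the sign of the cluster of the lowest such crossing, or of a fixed corner if there is none.

Suppose that this horizontal crossing exists and that the window of $v$ has vertical crossings on both sides of $v$. Then $v$ belongs to the cluster of the horizontal crossing exactly when $A_v$ holds. Indeed, a path witnessing $A_v$ meets the horizontal crossing, and a path from $v$ that leaves the window first meets one of the vertical crossings.

In the same way, outside an event of probability $O(1/m)$, regular sites $v,v'$ with disjoint windows are connected exactly when $A_v\cap A_{v'}$ holds. Equation 3.3 therefore gives

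$$\mathbb E[\sigma_v\hat S]=a+O(1/m),\qquad \mathbb E[\sigma_v\sigma_{v'}]=a^2+O(1/m). \tag{3.4}$$

*Second moments.* Equation 3.4 applies to all but $O(md)$ pairs of sites in a row. Expanding the square gives

$$\mathbb E\Bigl(\sum_i(\sigma_{v_i}\sigma'_{v'_i}-a^2\hat S\hat S')\Bigr)^2=O(m^{4/3}).$$

Likewise, $\sum_v(\sigma_v-a\hat S)$, taken over the sites defining $S$, has second moment $O(m^{4/3})$. By Chebyshev's inequality, $S(\sigma)\ne\hat S$ with probability $O(m^{-2/3})$. The lemma follows. ∎

### 3.5 The Lattice Net and Its Dynamics

Let $m=Q^{C_2}$, where the integer constant $C_2$ is chosen below. For an integer $r\ge2$, define $\kappa$ by $\tanh\kappa=(\tanh\beta)^r$. Take the largest $r$ with $\kappa ma_0^2\ge(C+3)\ln Q$, which exists for large $Q$. Successive values of $\kappa$ have bounded ratio. Hence $r=O(\log m)$, and

$$K:=\kappa ma^2\ge(C+3)\ln Q,\qquad \kappa m=O(\log Q), \tag{3.5}$$

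where the last implicit constant does not depend on $C_2$.

Replace the template site $(i_1,i_2)$ by a block translated by $((i_1-i_2)Jm,\ (i_1+i_2)(h+r-1))$. The blocks form a brick wall, in which the blocks of neighboring sites $i,j$ face each other along $Jm$ columns at distance $r$. In $|J_{ij}|m$ consecutive ones of these columns, join the two blocks by a vertical path of $r$ edges. The first edge has weight $\operatorname{sign}J_{ij}$, and the others have weight 1. All remaining weights outside the blocks are zero. This is a lattice net with $N=Q^{O(1)}$ neurons.

For a state $x$ of this net, let $S(x)$ be the template state formed by the majority values of the blocks, and let $\Omega=\{x:S(x)\in\mathcal V\}$. For a template state $s$, define a distribution $\nu_s$ as follows. The blocks are independent with laws $\mu(\cdot\mid S=s_i)$, and the interior of each path has its Gibbs law given its two ends.

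**Lemma 6.** *Suppose that $B$ exceeds a constant depending on $\beta$ and that $\Lambda\le Q^B$. Start the net from $\nu_{g_0}$. With probability at least $1-1/Q$, it stays in $\Omega$ for $Q^B$ updates. There is a constant $C_3$ such that, for $Q^{C_3}\Lambda^2\le T\le Q^B$, the law of $S$ after $T$ updates is within total variation distance $6/Q$ of the uniform distribution on the zeros of $H$ in $\mathcal V$.*

**Proof.** *The floor is level.* Summing over the interior of a path with ends $v,v'$ gives a factor proportional to $1\pm(\tanh\beta)^rx_vx_{v'}$, and hence to $\exp(\pm\kappa x_vx_{v'})$. For $s=S(x)$ and a template edge $e=\{i,j\}$, put

$$\Delta_e(x)=\kappa\operatorname{sign}(J_{ij})\sum(x_vx_{v'}-a^2s_is_j),$$

where the sum runs over the paths belonging to $e$. Let $\Delta=\sum_e\Delta_e$. Since $\mu(S=1)=1/2$, there is a constant $Z$ such that

$$Z\pi(x)=e^{-KH(s)}\,\nu_s(x)\,e^{\Delta(x)}\qquad\text{whenever } S(x)=s. \tag{3.6}$$

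We always have $|\Delta_e|\le2J\kappa m=O(\log Q)$. Conditioning two blocks on their signs costs a factor of at most 4, so lemma 5 gives $\nu_s(|\Delta_e|)=O(m^{-1/3}\log Q)$. We can therefore choose $C_2$ so that

$$\nu_s(e^{4|\Delta_e|})\le1+4e^{8J\kappa m}\nu_s(|\Delta_e|)\le1+Q^{-2}.$$

The at most $2Q$ template edges split into four matchings, and the variables $\Delta_e$ within a matching are independent under $\nu_s$. Hölder's inequality gives

$$\nu_s(e^{|\Delta|})\le(1+Q^{-2})^{Q/2}\le1+1/Q\qquad\text{for every }s. \tag{3.7}$$

In particular,

$$Z\pi(S=s)\le2e^{-KH(s)},\qquad \sum_x\frac{\nu_s(x)^2}{\pi(x)}\le2Ze^{KH(s)}. \tag{3.8}$$

For a zero $g$, equations 3.6 and 3.7 show that the restriction of $Z\pi$ to $\{S=g\}$ differs from $\nu_g$ by at most $1/Q$ in $\ell_1$ norm. By lemma 4(b) and equation 3.5, the rest of $\Omega$ has $Z\pi$-mass at most $2\Lambda\sum_{k\ge1}Q^{-3k}\le\Lambda/Q$. Let $\bar\nu$ be the average of $\nu_g$ over the $\Lambda$ zeros in $\mathcal V$. Then

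$$Z\pi(\Omega)\le2\Lambda,\qquad \|\pi_\Omega-\bar\nu\|_{\mathrm{TV}}\le2/Q. \tag{3.9}$$

*The walls hold.* An update changes at most one coordinate of $S$. To leave $\Omega$, the net must therefore bring $S$ to a state outside $\mathcal V$ that is adjacent to $\mathcal V$. There are at most $Q\cdot\Lambda Q^{C(B-1)}\le\Lambda Q^{CB}$ such states, and all have $H\ge B$. By equation 3.8, their total $\pi$-probability is at most $2\Lambda Q^{-3B}/Z$.

A chain started from $\pi$ visits them within $Q^B$ updates with probability at most $2Q^{-B}/Z$. By the Cauchy–Schwarz inequality and the second bound in equation 3.8, the probability for a chain started from $\nu_{g_0}$ is at most

$$\bigl(2Z\cdot2Q^{-B}/Z\bigr)^{1/2}\le1/Q.$$

*One step along the valley.* Let $s,s'\in\mathcal V$ differ only at site $i$, with $H(s)\le C$. Write $\mathcal E_{s,s'}$ for the form $\mathcal E$ of the set $\{x:S(x)\in\{s,s'\}\}$. We claim that for every $f$,

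$$(\nu_s(f)-\nu_{s'}(f))^2\le Q^{O(1)}Z\,\mathcal E_{s,s'}(f). \tag{3.10}$$

Let $I$ consist of block $i$ and the interiors of the paths attached to it. The distributions $\nu_s$ and $\nu_{s'}$ have the same marginal $\rho$ on the configurations $\eta$ outside $I$. Given $\eta$, both have density at most $2e^{8J\kappa m}=Q^{O(1)}$ with respect to $\pi(\cdot\mid\eta)$, because at most $4Jm$ paths touch the block.

Ordering $I$ column by column allows lemma 1 to be used with $k=h+1=O(\log Q)$. Thus

$$|\nu_s(f\mid\eta)-\nu_{s'}(f\mid\eta)|\le Q^{O(1)}\bigl(\operatorname{Var}_{\pi(\cdot\mid\eta)}f\bigr)^{1/2}\le Q^{O(1)}\bigl(\mathcal E_\eta(f)/\pi(\eta)\bigr)^{1/2},$$

where $\mathcal E_\eta$ is the form of the set of extensions of $\eta$. If $\rho(\eta)>0$, all these extensions have $S\in\{s,s'\}$. Averaging over $\rho$ and applying the Cauchy–Schwarz inequality bounds the left side of equation 3.10 by

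$$Q^{O(1)}\,\mathcal E_{s,s'}(f)\sum_\eta\frac{\rho(\eta)^2}{\pi(\eta)}.$$

By the same inequality, the last sum is at most $\sum_x\nu_s(x)^2/\pi(x)\le2Ze^{KC}=Q^{O(1)}Z$. This proves the claim.

*Diffusion.* Let $A\subseteq\Omega$ and $f=P_\Omega^T\mathbf 1_A$. By lemma 4, any zero $g\in\mathcal V$ is joined to $g_0$ by a simple path with $H\le C$, and this path has at most $\Lambda Q^{C^2}$ steps. Each pair of states of the net occurs in at most two of the forms $\mathcal E_{s,s'}$ along it. The Cauchy–Schwarz inequality and equations 3.10, 2.2, and 3.9 give

$$(\nu_{g_0}(f)-\nu_g(f))^2\le Q^{O(1)}\Lambda Z\,\mathcal E_\Omega(f)\le Q^{O(1)}\Lambda^2/T.$$

This is at most $Q^{-2}$ for a suitable $C_3$. Hence $\nu_{g_0}(f)$ is within $1/Q$ of $\bar\nu(f)$. By equation 3.9, both $\bar\nu(f)$ and $\bar\nu(A)$ are within $2/Q$ of $\pi_\Omega(f)=\pi_\Omega(A)$. So the law of the chain $P_\Omega$ at time $T$ is within $5/Q$ of $\bar\nu$. The chains $P$ and $P_\Omega$ can be coupled until the first exit from $\Omega$, which adds at most $1/Q$. ∎

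**Proof of theorem 1.** Choose $B$ polynomial in $M,L,1/\delta$ and larger than each of $L$, $12/\delta$, the required constants, and the binary logarithm of the bound on $|\Pi|$ in lemma 2. The resulting net does not depend on $y$. We have $\Lambda\le8B2^B\le Q^B$ and $2^L\le Q^B$, so lemma 6 applies throughout the interval in equation 3.1.

Take the first-layer copies of the positive literals of the $n$ output variables of $\Phi$. The output sets are the rows that define $S$ in the corresponding blocks. By lemmas 2 to 4, they spell $F^t(y)$ for all but a fraction $\delta/2$ of the zeros. The error probability is therefore at most $\delta/2+6/Q\le\delta$.

To sample $\nu_{g_0}$, compute $g_0$ from $y$. Sample each block from $\mu$ by its transfer matrix, which has dimension $2^h=Q^{O(1)}$, and negate the block if its sign is wrong. Then sample the paths given their ends. Polynomially many digits of $\beta$ suffice for the stated accuracy. ∎

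## 4 Simulation Time Analysis

A deterministic Hopfield net makes only $O(W)$ steps of progress. At positive temperature progress can continue, but with small weights it is at best diffusive. To state this precisely, call an integer-valued function $\tau$ on a set $\Omega$ of states a *progress function* if its values at adjacent states differ by at most 1. A net *performs $t$ steps within $T$ updates* if, for some progress function and initial distribution, it increases $\tau$ by $t$ within $T$ updates and before leaving $\Omega$, with probability at least $1/2$.

The simulation of theorem 1 is of this kind when $\delta\le1/4$. For each $x\in\Omega$, choose a common completion $z(x)\in\Pi$ of its sound layers. Adjacent states share a sound layer, so their completions are equal or adjacent. We can take $\tau(x)$ to be the largest $i\le t$ for which $y_i$ has been produced by the time the computation reaches $z(x)$.

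**Theorem 2.** *If a stochastic symmetric net of any architecture, with $N$ neurons and weight $W$, performs $t$ steps within $T$ updates, then*

$$t^2\le2T\,(\beta W+N\ln2+\ln4T).$$

**Proof.** Some single initial state $x$ achieves probability at least $1/2$, and it does so also for the reversible chain $P_\Omega$. The Varopoulos–Carne bound (Carne, 1985) states that

$$P_\Omega^k(x,x')\le2\sqrt{\pi(x')/\pi(x)}\;e^{-d(x,x')^2/(2k)},$$

where $d$ is the distance in the transition graph. Here the square root is at most $e^{\beta W}$, and $d(x,x')\ge\tau(x')-\tau(x)$. Summing over $1\le k\le T$ and over the states with $\tau(x')\ge\tau(x)+t$ gives

$$1/2\le2T\,2^Ne^{\beta W}e^{-t^2/(2T)}.$$

Taking logarithms completes the proof. ∎

Thus nets whose size and weight are $\mathrm{poly}(M,\log t)$ need $t^2/\mathrm{poly}(M,\log t)$ updates to perform $t$ steps. Theorem 1 attains the exponent 2 for reversible circuits and $2+o(1)$ in general.

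## 5 The Critical Temperature

We now show that the assumption $\beta>\beta_c$ cannot be relaxed to any $\beta<\beta_c$. The argument combines standard tools, chiefly Newman's (1994) comparison of spin glasses with ferromagnets.

**Theorem 3.** *Fix $\beta<\beta_c$. From any initial state, a lattice net with $N$ neurons comes within total variation distance $\varepsilon<1/2$ of $\pi$ after $\mathrm{poly}(N)\log(1/\varepsilon)$ updates.*

**Proof.** Choose $h=O(\log 2N)$ with $Ne^{-c(h-1)}\le1/4$. Let $X$ and $Y$ be the sets of neurons in the rows congruent to $0$ and to $h$ modulo $2h$, respectively. We first show that any two configurations $\eta,\eta'$ on $X$ induce laws on $Y$ at total variation distance at most $1/4$.

Sample $x$ from $\pi(\cdot\mid\eta)$, and open each edge with $w_{uv}x_ux_v=1$ independently with probability $q=1-e^{-2\beta}$. Count $X$ as one vertex. Given all other edges, an edge of nonzero weight is open with probability $q/(2-q)$ if its ends are not connected, and with probability $q$ or 0 if they are. By Holley's criterion (Georgii, Häggström, & Maes, 2001), this edge measure is dominated by the random-cluster measure $\phi$ with $X$ wired. Domination persists after conditioning on ordered partial configurations.

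Reveal the edge configurations for $\eta$, $\eta'$, and $\phi$ together, one edge at a time, using common uniform random numbers. Always choose an edge that touches the part of the $\phi$-cluster of $X$ found so far. At the end, all edges leaving this cluster are closed in all three configurations. The neurons outside it then have the same conditional law for $\eta$ and for $\eta'$. By equation 2.3, the cluster meets $Y$ with probability at most $Ne^{-c(h-1)}\le1/4$, as required.

Let $\mathbb E_X,\mathbb E_Y$ denote conditional expectations, viewed as orthogonal projections on the functions of mean zero. The bound just proved shows that all eigenvalues of $\mathbb E_X\mathbb E_Y\mathbb E_X$ are at most $1/4$. Hence $\|\mathbb E_X+\mathbb E_Y\|\le1+\|\mathbb E_Y\mathbb E_X\|\le3/2$, and so

$$\operatorname{Var}_\pi f\le2\,\mathbb E\operatorname{Var}(f\mid X)+2\,\mathbb E\operatorname{Var}(f\mid Y).$$

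Removing $X$ or $Y$ leaves disjoint strips of height less than $2h$. By lemma 1, the right side is at most $\mathrm{poly}(N)\,\mathcal E(f)$, where $\mathcal E$ is the form of the whole state-space. Thus the spectral gap of $P$ is at least $1/\mathrm{poly}(N)$. The eigenvalues of $P$ are nonnegative and $\min_x\pi(x)\ge e^{-O(N)}$, so the theorem follows. ∎

Let $\mathcal L(\beta)$ be the class of languages recognized in the following way by polynomial-size lattice nets, one for each input length $n$. A deterministic polynomial-size circuit maps the input to an initial state. The net runs for a prescribed number $T_n\le2^{\mathrm{poly}(n)}$ of updates at inverse temperature $\beta$. A second polynomial-size circuit reads the answer from the final state, and it must be correct with probability at least $2/3$.

**Theorem 4.** *$\mathcal L(\beta)=\mathrm{PSPACE/poly}$ for every $\beta>\beta_c$, and $\mathcal L(\beta)=\mathrm{P/poly}$ for every $\beta<\beta_c$.*

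**Proof.** Entries of $P^{T_n}$ can be approximated to polynomially many digits in polynomial space by repeated squaring. Hence $\mathcal L(\beta)\subseteq\mathrm{PSPACE/poly}$ for every $\beta$.

Let $\beta>\beta_c$. A language in PSPACE/poly is decided by polynomial-size asymmetric networks in exponentially many steps (Orponen, 1996). Apply theorem 1 with $\delta=1/10$. Choose a polynomial $L$ so that the interval in equation 3.1 contains $[T',3T']$ for some $T'$ exceeding a large multiple of $n$.

Place $k=O(n)$ independently initialized copies of the net side by side, and perform $2kT'$ updates. Except with exponentially small probability, each copy receives between $T'$ and $3T'$ of them. Given these numbers, the copies are independent. For suitable constants, the majority of their answers is therefore wrong with probability at most $2^{-n}/3$, including the sampling error. Summing over all $2^n$ inputs shows that the random bits of the sampler can be fixed so that the error is at most $1/3$ for every input.

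Let $\beta<\beta_c$. By theorem 3, truncating the run after polynomially many updates changes the acceptance probability by at most $1/12$. A randomized polynomial-size circuit can simulate the truncated run, and such circuits can be made deterministic (Adleman, 1978). Conversely, $\mathrm{P/poly}\subseteq\mathcal L(\beta)$, with $T_n=0$. ∎

## 6 Conclusions

At a suitable positive temperature, a symmetric net can carry out exponentially long computations without large weights or an external oscillator. Thermal noise moves the computation forward, and the ordered phase of the ferromagnet protects it. The cost is a nearly quadratic slowdown, and step-by-step simulations with small weights cannot do better than quadratic. For unit weights on the square lattice, this ability begins at the Onsager temperature.

Our construction has limitations. Its polynomial overhead has a large degree that depends on $\beta$. The lengths of the connecting paths are chosen for the given temperature, and the proof uses the exact absence of biases. The initial state is a thermal sample, or a nonuniformly chosen typical one, and we have not shown that uniformly magnetized blocks would also serve. We also leave open the computational power at $\beta=\beta_c$.

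## References

Ackley, D. H., Hinton, G. E., & Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines. *Cognitive Science, 9*, 147–169.

Adleman, L. (1978). Two theorems on random polynomial time. In *Proc. 19th FOCS* (pp. 75–83).

Balasubramanian, S., Davydova, M., Lin, T.-C., & Thorngren, R. (2026). *A thermally and perturbatively stable classical spin model in two dimensions.* arXiv:2610.22548.

Barahona, F. (1982). On the computational complexity of Ising spin glass models. *Journal of Physics A, 15*, 3241–3253.

Bennett, C. H. (1982). The thermodynamics of computation—a review. *International Journal of Theoretical Physics, 21*, 905–940.

Bennett, C. H. (1989). Time/space trade-offs for reversible computation. *SIAM Journal on Computing, 18*, 766–776.

Berger, N., Kenyon, C., Mossel, E., & Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields, 131*, 311–340.

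Carne, T. K. (1985). A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques, 109*, 399–405.

Choi, V. (2008). Minor-embedding in adiabatic quantum computation: I. The parameter setting problem. *Quantum Information Processing, 7*, 193–209.

Crosson, E. J., Bacon, D., & Brown, K. R. (2010). Making classical ground-state spin computing fault-tolerant. *Physical Review E, 82*, 031106.

Doty, D., Kornerup, N., Luchsinger, A., Orshansky, L., Soloveichik, D., & Woods, D. (2023). *Harvesting Brownian motion: Zero energy computational sampling.* arXiv:2309.06957.

Duminil-Copin, H., Raoufi, A., & Tassion, V. (2019). Sharp phase transition for the random-cluster and Potts models via decision trees. *Annals of Mathematics, 189*, 75–99.

Gács, P. (1986). Reliable computation with cellular automata. *Journal of Computer and System Sciences, 32*, 15–78.

Gács, P., & Reif, J. (1988). A simple three-dimensional real-time reliable cellular array. *Journal of Computer and System Sciences, 36*, 125–147.

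Georgii, H.-O., Häggström, O., & Maes, C. (2001). The random geometry of equilibrium phases. In *Phase transitions and critical phenomena* (Vol. 18, pp. 1–142). Academic Press.

Gopalan, P., Kolaitis, P. G., Maneva, E., & Papadimitriou, C. H. (2009). The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing, 38*, 2330–2355.

Grimmett, G. (2006). *The random-cluster model.* Springer.

Hearn, R. A., & Demaine, E. D. (2005). PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science, 343*, 72–96.

Hirahara, S., & Ohsaka, N. (2024). *Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems.* arXiv:2401.00474.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, 79*, 2554–2558.

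Karthik C. S., & Manurangsi, P. (2023). *On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results.* arXiv:2312.17140.

McColl, W. F. (1981). Planar crossovers. *IEEE Transactions on Computers, 30*, 223–225.

Newman, C. M. (1994). Disordered Ising systems and random cluster representations. In G. Grimmett (Ed.), *Probability and phase transition* (pp. 247–260). Kluwer.

Onsager, L. (1944). Crystal statistics. I. A two-dimensional model with an order-disorder transition. *Physical Review, 65*, 117–149.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation, 8*, 403–415.

Šíma, J., Orponen, P., & Antti-Poika, T. (2000). On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation, 12*, 2965–2989.

Sly, A. (2010). Computational transition at the uniqueness threshold. In *Proc. 51st FOCS* (pp. 287–296).

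Valiant, L. G. (1981). Universality considerations in VLSI circuits. *IEEE Transactions on Computers, 30*, 135–140.
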